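# Knapsack and robust knapsack polyhedra can have almost n! facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A 0-1 polytope in dimension $n$ has $O((n-2)!)$ facets. This paper shows that a single knapsack constraint can come close to this bound. For every large $n$, a probabilistic construction gives an $n$-item knapsack polyhedron with at least $n!\exp(-O(\log n\,(\log\log n)^3))$ facets. Hence the maximum number of facets is $n!\exp(-(\log n)^{1+o(1)})$ for knapsack polyhedra, for their Bertsimas–Sim robust versions with any budget, and for arbitrary 0-1 polytopes. One step of the proof shows that the convex hull of any 0-1 set recognized by a Boolean circuit is affinely isomorphic to a section of a knapsack polyhedron with linearly many items. We also give explicit robust instances with $n^{(1-o(1))n}$ facets that are valid for no single scenario.

**Keywords:** Knapsack problem; Robust optimization; Polyhedral analysis; 0-1 polytopes; Number of facets; 90C57

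## 1 Introduction

Integer programming solvers draw many of their cuts from single knapsack constraints. The facets of the knapsack polyhedron have been studied since Balas (1975) and Wolsey (1975); see Hojny et al. (2020) for a survey. Klopfenstein and Nace (2007) began the same study for the robust model of Bertsimas and Sim (2004). They adapted cover inequalities, observed that some robust inequalities hold for no single scenario, and called for more general results on robust polyhedra. A basic question lies behind this line of work: how large can a complete description be?

For arbitrary 0-1 polytopes, this is a question of Fukuda and Ziegler (see Ziegler (2000)). Fleiner, Kaibel and Rote (2000) proved the upper bound $O((n-2)!)$. Bárány and Pór (2001) obtained the first superexponential lower bound, using random sets of vertices. Gatzouras, Giannopoulos and Markoulakis (2005) raised it to $n^{(1/2-o(1))n}$. The best lower bound that we know of is due to Castillo and Ferroni (2026), who use hypersimplices and permutohedra to reach
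$$(n-O(\log n))!=n!\exp(-O(\log^2n)).$$
That preprint is quoted from memory, and no proof below relies on it. We are not aware of an earlier superexponential lower bound for knapsack polyhedra.

The current paper replaces $\log^2 n$ by $(\log n)^{1+o(1)}$, and does so with an ordinary knapsack polyhedron. By the upper bound, the exponent 1 cannot be lowered. Thus, to this precision, one linear inequality produces as many facets as any system of constraints, robust or not. On particular data, robustness can nevertheless create a very large number of facets. We give instances with large deviations where all the scenario polyhedra together have $2^{o(n)}$ facets, while the robust polyhedron has $n^{(1-o(1))n}$.

Two difficulties have to be overcome. First, the usual reductions express a polytope as a *projection* of a face of a knapsack polyhedron (Pokutta and Van Vyve (2013), Avis and Tiwary (2015)). A projection can have far more facets than the original polytope, so we need a *section* instead. Billera and Sarangarajan (1996) realize every 0-1 polytope as a face of a travelling salesman polytope, but in a dimension that may be exponential. We obtain sections with few additional variables by borrowing the masking of circuits from cryptography (Ishai, Sahai and Wagner (2003)). Second, an auxiliary variable that has the same coefficient in all the constructed facets costs a factor of about $n$. We arrange that almost every auxiliary variable has about $n/(\log n)^{O(1)}$ possible coefficients.

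## 2 Problems and formulations

### 2.1 The knapsack problem and its robust version

Let $I=\{1,\dots,n\}$. For positive integer weights $w_i$ and an integer capacity $c\ge0$, the knapsack polyhedron is
$$\mathcal K=\mathrm{conv}\{x\in\{0,1\}^n\mid wx\le c\}.$$
In the robust model, item $i$ has an integer nominal weight $\overline w_i>0$ and an integer deviation $\hat w_i\ge0$. For $S\subseteq I$ and $\Gamma\in\{0,\dots,n\}$, put
$$\mathcal K_S=\Big\{x\in\{0,1\}^n\ \Big|\ \overline wx+\sum_{i\in S}\hat w_ix_i\le c\Big\},\qquad \mathcal K(\Gamma)=\mathrm{conv}\bigcap_{|S|=\Gamma}\mathcal K_S .$$
The sets $S$ with $|S|=\Gamma$ are called *scenarios*.

### 2.2 The maximum number of facets

Let $f(P)$ be the number of facets of a polytope $P$. Let $\kappa_\Gamma(n)$ be the maximum of $f(\mathcal K(\Gamma))$ over all instances with $n$ items, and let $g(n)$ be the maximum of $f(P)$ over all 0-1 polytopes in $\mathbb R^n$. Logarithms are in base 2.

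**Theorem 1** *There is a constant $C_0$ such that, for all large $n$ and all $\Gamma\in\{0,\dots,n\}$,*
$$n!\,\exp\big(-C_0\log n\,(\log\log n)^3\big)\ \le\ \kappa_0(n)\ \le\ \kappa_\Gamma(n)\ \le\ g(n)\ \le\ C_0\,(n-2)! .$$
*In particular, $\kappa_0(n)$, $\kappa_\Gamma(n)$ and $g(n)$ are all of the form $n!\exp(-(\log n)^{1+o(1)})$.*

The last inequality is the theorem of Fleiner, Kaibel and Rote (2000), and the third is trivial. For the second, take a knapsack $(w,c)$ and use the nominal weights $(n+1)w_i$, the deviations $\hat w_i=1$ and the capacity $(n+1)c+n$. Then $\mathcal K(\Gamma)=\mathcal K$ for every $\Gamma$.

The new statement is the first inequality, which is proved in Section 4. Two published results are used there.

**Proposition 1** (Schönhage and Strassen (1971)) *Two integers with $k$ binary digits can be multiplied by a Boolean circuit with $O(k\log k\log\log k)$ gates of fan-in two.*

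**Proposition 2** (Bourgain, Vu and Wood (2010)) *Suppose that a $k\times k$ random matrix has independent, not necessarily identically distributed, entries in $\{-1,0,1\}$. If no entry takes any value with probability above $1/2$, then the matrix is singular with probability at most $(2^{-1/2}+o(1))^k$.*

## 3 Polyhedral tools

### 3.1 General facts

A *section* of a polytope $P$ is a nonempty intersection of $P$ with an affine subspace. Nonempty faces are sections, and so are sections of sections.

**Lemma 1** *If $P'$ is affinely isomorphic to a section of $P$, then $f(P')\le f(P)$.*

Indeed, $P$ is described by equations and $f(P)$ inequalities, and so is each of its sections. The next lemma is the classical aggregation of equations (see Bradley (1971)).

**Lemma 2** *Let $E_1,\dots,E_t$ be affine forms with integer coefficients. Suppose that $2^{e_i}$ exceeds the sum of the absolute values of the coefficients of $E_i$, including the constant. Put $E=\sum_i2^{e_1+\dots+e_{i-1}}E_i$. A 0-1 point satisfies $E=0$ if and only if it satisfies every equation $E_i=0$. Every variable occurring in some $E_i$ occurs in $E$.*

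**Proof:** If $i$ is the first index with $E_i(z)\ne0$, then $E(z)$ is not divisible by $2^{e_1+\dots+e_i}$. The same argument applies to the coefficients of a variable. □

A Boolean relation $o=\psi(z_1,\dots,z_t)$ with $t\le3$ can be written with new 0-1 variables $\xi_\beta$, $\beta\in\{0,1\}^t$:
$$\sum_\beta\xi_\beta=1,\qquad z_i=\sum_\beta\beta_i\xi_\beta\quad(1\le i\le t),\qquad o=\sum_\beta\psi(\beta)\xi_\beta .\tag{1}$$
We call (1) a *box*. Its inputs $z_1,\dots,z_t$ determine all its other variables.

Our facets come from the greedy inequalities of Edmonds (1970). Let $Z\subseteq\{0,1\}^m\times\{0,1\}^d$, and suppose that every *fibre* $Z_x=\{y\mid(x,y)\in Z\}$, $x\in\{0,1\}^m$, is nonempty. For $\gamma\in\mathbb R^d$, put
$$\varphi(x)=\min\{\gamma y\mid y\in Z_x\}.$$
The function $\varphi$ is *submodular* if
$$\varphi(x+e_i)+\varphi(x+e_j)-\varphi(x)-\varphi(x+e_i+e_j)\ge0\tag{2}$$
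whenever $i\neq j$ and $x_i=x_j=0$, where $e_i$ is the $i$-th unit vector. It is *strictly submodular* if (2) is always strict.

A permutation $\sigma$ of $\{1,\dots,m\}$ defines the *chain* $x^j=e_{\sigma(1)}+\dots+e_{\sigma(j)}$, $0\le j\le m$, and the inequality
$$\varphi(0)+\pi x\le\gamma y,\qquad\text{where }\pi_{\sigma(j)}=\varphi(x^j)-\varphi(x^{j-1}).\tag{3}$$

**Lemma 3** *Suppose that $\varphi$ is submodular.*

*(i) Inequality (3) is valid for $Z$. It is tight at $(x^j,y)$ whenever $y$ minimizes $\gamma y$ over $Z_{x^j}$. If $\varphi$ is strictly submodular, it is tight at no point of $Z$ whose part $x$ is outside the chain.*

*(ii) Let $Z$ lie in an affine subspace $\mathcal A$ of dimension $m+r$. Suppose that the differences between minimizers in a common fibre $Z_{x^j}$, taken over all $j$, span a space of dimension at least $r-1$. If (3) is strict at some point of $Z$, then $\mathcal A$ is the affine hull of $Z$ and (3) defines a facet of $\mathrm{conv}(Z)$.*

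**Proof:** Insert the elements of the support of $x$ in the order $\sigma$. By submodularity, inserting $i$ increases $\varphi$ by at least $\pi_i$. Hence $\varphi(0)+\pi x\le\varphi(x)$, with equality on the chain. If $x$ is outside the chain, some element is inserted while one of its predecessors is absent. In the strictly submodular case, that increase is strictly larger. This proves (i).

The differences between tight points include $r-1$ independent vectors of the form $(0,y-y')$. They also include $m$ vectors whose first parts are the unit vectors. So the face has dimension at least $m+r-1$. It is a proper face, and $\dim\mathrm{conv}(Z)\le m+r$. This proves (ii). □

### 3.2 Facets created by robustness

Greedy inequalities for budgeted uncertainty appear in Joung and Park (2021). Here we show that they can give superexponentially many facets of $\mathcal K(\Gamma)$ itself.

**Theorem 2** *Let $m\ge2$ and $1\le\Gamma\le m$. There is an explicit robust knapsack with $n=m+O(\log m)$ items and data of magnitude $O(m^3)$, in which the nonzero deviations exceed the corresponding nominal weights, such that:*

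*(i) $\mathcal K(\Gamma)$ has at least $(\Gamma+1)^{m-\Gamma}-1$ facets whose inequalities are valid for no scenario set $\mathcal K_S$;*

*(ii) the scenario polyhedra $\mathrm{conv}(\mathcal K_S)$ have $2^{O((\Gamma+\log n)\log n)}$ facets in total.*

For $\Gamma=\lceil m/\log^2m\rceil$, these two numbers are $n^{(1-o(1))n}$ and $2^{o(n)}$.

**Proof:** Let $B=\lceil2\log(m+1)\rceil$ and $c_0=2^B-1\ge m^2$. Item $i\le m$ has nominal weight 1 and deviation $(m+1)i$. For each $0\le b<B$, add three items with nominal weight $(m+1)2^b$ and no deviation. Let $y$ denote the variables of these $3B$ items, and write their total weight as $(m+1)\,\mathrm{val}(y)$. The capacity is $(m+1)c_0+m$.

A point $(x,y)$ is robustly feasible exactly when $F(x)+\mathrm{val}(y)\le c_0$, where
$$F(x)=\sum_{\theta=1}^m\min\Big\{\Gamma,\sum_{i\ge\theta}x_i\Big\}.$$
This is the sum of the $\Gamma$ largest indices in the support of $x$, or of all of them if there are fewer. The formula shows that $F$ is submodular.

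Take $\gamma y=-\mathrm{val}(y)$. Every integer in $[0,c_0]$ is a value of $\mathrm{val}$, so $\varphi=F-c_0$, and (3) reads
$$\pi x+\mathrm{val}(y)\le c_0.\tag{4}$$
One minimizer for $x=0$ uses one copy of each power of two. We may exchange a copy for another copy, or replace $2^{b+1}$ by the two unused copies of $2^b$. Any vector orthogonal to all these moves is proportional to $\gamma$, so they span a space of dimension $3B-1$. Since (4) is strict at the origin, Lemma 3 shows that $\mathcal K(\Gamma)$ is full dimensional and that (4) defines a facet. Different vectors $\pi$ give different facets.

To count them, put the items $m-\Gamma+1,\dots,m$ into $\Gamma$ different groups. Each of the other $m-\Gamma$ items is either put into one of the groups or rejected. This gives $(\Gamma+1)^{m-\Gamma}$ assignments. Order each group increasingly, and let $i_1<\dots<i_p$ be the accepted items that are not last in their group.

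Define $\sigma$ as follows. Insert the first item of each group, then the successors of $i_1,\dots,i_p$ in this order, and finally the rejected items. Just before the successor of $i_t$ is inserted, $\Gamma+t-1$ items are present. They include $i_1,\dots,i_t$, because each of these is first in its group or succeeds a smaller item. These are the $t$ smallest accepted items, so the $\Gamma$-th largest item present is $i_t$.

It follows that $\pi_i=i-\mathrm{pred}(i)$ for accepted items, where $\mathrm{pred}(i)=0$ for the first item of a group. For rejected items, $\pi_i=0$. Thus $\pi$ determines the assignment.

For all assignments but one, $\pi$ has more than $\Gamma$ positive entries. Given a scenario $S$, select all items $i\le m$ outside $S$, and take $\mathrm{val}(y)=c_0$. This point belongs to $\mathcal K_S$ and violates (4), which proves (i).

Finally, $\mathcal K_S$ is defined by $\sum_{i\in S,\,i\le m}ix_i+\mathrm{val}(y)\le c_0$. Its convex hull is the product of a cube and a 0-1 polytope in at most $\Gamma+3B$ variables. It therefore has at most $2m+g(\Gamma+3B)$ facets. There are at most $n^\Gamma$ scenarios, so the upper bound on $g$ gives (ii). □

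**Example 1:** In this proof, replace $F(x)$ by $|x|(m-|x|)$, where $|x|=\sum_ix_i$. This function is strictly submodular, so we obtain a 0-1 polytope with at least $m!$ facets in dimension $m+O(\log m)$. This is the type of bound obtained by Castillo and Ferroni (2026). Two things remain to be done: to use only one linear constraint, and to recover the factor lost on the $O(\log m)$ auxiliary variables.

### 3.3 Sections of knapsack polyhedra

In this section, circuits have fan-in two and may have additional *witness* inputs. A circuit accepts its ordinary input if it outputs 1 for some value of the witness.

**Theorem 3** *Let $F_1,\dots,F_p$ be integer affine forms with values in $[0,2^e)$ on $\{0,1\}^t$. Let $X$ be the set of points $z\in\{0,1\}^t$ such that:*

*(a) $z$ satisfies a given integer linear equation, possibly $0=0$;*

*(b) a given circuit with $s$ gates accepts the binary digits of $F_1(z),\dots,F_p(z)$.*

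*Suppose that $X\ne\emptyset$ and that every variable occurs in the equation or in some $F_i$. Then $\mathrm{conv}(X)$ is affinely isomorphic to a section of a knapsack polyhedron with $t+O(s+pe)$ items.*

**Proof:** We build linear equations in $z$ and in $O(s+pe)$ new 0-1 variables $u$, whose 0-1 solutions project onto $X$. For each $z\in X$ we then give a random solution for which the expectation of $u$ is a fixed affine function of $z$.

Keep the equation in (a). For each $i$, introduce two numbers $A_i,A_i'$, each written with $e$ binary variables, and one carry variable $\delta_i$. Impose
$$F_i(z)+A_i=A_i'+2^e\delta_i .\tag{5}$$
Then $F_i(z)=(A_i'-A_i)\bmod2^e$. After adding $O(pe)$ gates for these subtractions, we may regard the digits of the $A_i$ and $A_i'$ as the ordinary inputs of the circuit. We may assume that every gate reads two distinct wires and that every witness input is used.

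Each wire is represented by two 0-1 variables, whose sum modulo 2 is the value of the wire. The first variable is new and is called the *mask* of the wire. The second is defined as follows.

- For an ordinary input, it is the output of a box that adds the input digit to the mask modulo 2.
- For a witness input, it is a free variable.
- Consider a gate $\psi$ whose input wires are represented by $(a_0,a_1)$ and $(b_0,b_1)$. Modulo 2, $\psi$ has degree at most one in each argument. Hence
$$\psi(a_0\oplus a_1,b_0\oplus b_1)=\bigoplus_{i,j\in\{0,1\}}\psi_{ij}(a_i,b_j)$$
for suitable Boolean functions $\psi_{ij}$. Start from the mask of the output wire and add these four terms, using one box for each. The last partial sum is the second variable.

Finally, require the two variables of the output wire of the circuit to sum to 1. The 0-1 solutions of this system project onto $X$.

Fix $z\in X$ and a witness for it. Choose the $A_i$ and all the masks independently and uniformly. This determines a solution. Each $A_i'$ is uniform, and $\delta_i$ has expectation $F_i(z)/2^e$.

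The inputs of every box are jointly uniform. For the box of an ordinary input, they are a uniform digit and an independent mask. For a box of a gate, condition on the $A_i$, which fixes the values of all wires. Then $a_i$ and $b_j$ are independent and uniform, because their wires have independent masks. The current partial sum is uniform and independent of them, because it contains the new mask.

Consequently, every new variable other than the $\delta_i$ has an expectation that does not depend on $z$. Thus the expectation of $u$ is $\Psi(z)$ for an affine map $\Psi$.

Let $P$ be the convex hull of the 0-1 solutions. It contains $(z,\Psi(z))$ for all $z\in\mathrm{conv}(X)$, and it projects onto $\mathrm{conv}(X)$. Therefore its section by $u=\Psi(z)$ is affinely isomorphic to $\mathrm{conv}(X)$.

By Lemma 2, the system can be replaced by one equation in which every variable occurs. Complement the variables with negative coefficients. The equation then has positive weights, and $P$ becomes the face of the associated knapsack polyhedron on which the capacity is attained. □

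Taking $F_i(z)=z_i$ gives the following consequence.

**Corollary 1** *If a nonempty set $X\subseteq\{0,1\}^t$ is recognized by a circuit with $s$ gates, possibly with witness inputs, then $\mathrm{conv}(X)$ is affinely isomorphic to a section of a knapsack polyhedron with $O(s+t)$ items.*

For instance, a complete description of a travelling salesman polytope follows by affine substitution from that of one knapsack polyhedron with polynomially many items.

## 4 Knapsack polyhedra with almost n! facets

Let $n$ be large, let $k=\lceil8\log n\rceil$, and let $n/2\le m\le n$. The value of $m$ is fixed in Section 4.4. We construct a set $Z\subseteq\{0,1\}^m\times\{0,1\}^d$, with $d=O(k\log^2k)$, whose fibres have one or two points.

A chain meets $m+1$ fibres. We shall select $d-2$ of them and choose $\gamma$ so that the two points of each selected fibre have the same value. The many possible selections make up for the $d$ auxiliary variables.

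### 4.1 An equation that computes a square

Let $h_1,\dots,h_m\in\{0,\dots,2^k-1\}$; they will be chosen at random. Let $v(x)\in\{0,1\}^k$ be the vector of binary digits of $hx\bmod2^k$.

The *machine* is the following system in 0-1 variables. It contains the equations
$$|x|=\sum_{0\le b<k}2^bJ_b,\qquad hx=\sum_{0\le b<2k}2^bH_b,\qquad H_b=T_b+T_b'\quad(0\le b<k).\tag{6}$$
It also contains one box for each gate of a circuit that computes, from the $J_b$, the digits $Q_0,\dots,Q_{2k-1}$ of $|x|^2$. By Proposition 1, $O(k\log^2k)$ gates suffice. Inserting copy gates makes the fan-out bounded and changes the size by a constant factor.

Let $u$ be the vector of machine variables other than $x$. For every $x$, all of them except $T$ and $T'$ are uniquely determined. Let $u^0(x)$ be the solution with $(T,T')=(0,v(x))$, and let $u^1(x)$ be the solution with $(T,T')=(v(x),0)$.

Apply Lemma 2, with $e_i=2k+1$ for the first two equations of (6) and $e_i=O(1)$ for the others. The machine becomes one equation
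$$\alpha u=\alpha_0+\eta x ,\tag{7}$$
where $\alpha$ depends only on $k$. Let $M$ be the least power of two with $M\ge k^{2k}$, and define $\omega u=-M\sum_b2^bQ_b$. Every 0-1 solution of (7) satisfies
$$\omega u=-M|x|^2.\tag{8}$$

Each machine variable $\ell$ occurs in $O(1)$ of the original equations, with coefficients of the form $\pm2^b$. Hence each of $\alpha_\ell$ and $\omega_\ell$ is a sum of $O(1)$ terms $\pm2^b$ with distinct exponents. All these exponents are at most some $B=O(k\log^2k)$.

### 4.2 The set Z

The auxiliary vector $y$ has three kinds of variables. Each variable $\ell$ receives a pair $(a_\ell,\omega_\ell)$.

**Machine variables.** There are two copies of $u$, numbered 0 and 1. Their variables receive the pairs $(\alpha_\ell,\omega_\ell)$. Note that $T_b$ and $T_b'$ have the same pair.

**Rulers.** For $\rho\in\{1,2\}$ and $0\le b\le B$, there are three variables $p_{\rho,b}$, $q_{\rho,b}$, $q'_{\rho,b}$. The pair of $p_{1,b}$ is $(2^b,0)$, and that of $p_{2,b}$ is $(0,2^b)$. The pairs of $q_{\rho,b}$ and $q'_{\rho,b}$ are opposite to that of $p_{\rho,b}$.

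Call a machine variable or a ruler *ordinary* unless it is $p_{1,0}$, $p_{2,0}$, or one of the $2k$ variables $T_b$. For every ordinary variable $\ell$, define a set $R(\ell)$. For rulers, put
$$R(q_{\rho,b})=\{q_{\rho,b},p_{\rho,b}\},\qquad R(q'_{\rho,b})=\{q'_{\rho,b},p_{\rho,b}\},\qquad R(p_{\rho,b+1})=\{p_{\rho,b+1},q_{\rho,b},q'_{\rho,b}\}.$$
For a machine variable $\ell$, the set $R(\ell)$ consists of $\ell$ and of one ruler cancelling each term $\pm2^b$ of $a_\ell$ and of $\omega_\ell$. In every case, the pairs of the variables in $R(\ell)$ sum to $(0,0)$, and $|R(\ell)|\le C$ for an absolute constant $C$.

**Selectors.** Each ordinary variable $\ell$ has a selector $s_\ell$, with pair $(0,0)$.

Let $d$ be the total number of auxiliary variables. It depends only on $k$, and $k\le d=O(k\log^2k)$.

A *task* consists of a set of auxiliary variables, called its *pattern*, and an *active copy* of the machine that is disjoint from the pattern. The tasks are the following.

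- Two *core tasks* have the pattern $\{p_{2,0}\}$. Their active copies are 0 and 1.
- The task of a selector $s_\ell$ has the pattern $\{s_\ell\}$ and the active copy 0.
- The task of an ordinary variable $\ell$ has the pattern $\{s_\ell\}\cup R(\ell)$. Its active copy is 1 if $\ell$ belongs to copy 0, and is 0 otherwise.

There are $d-2k-2$ non-core tasks. Let $G$ be the least power of two with $G\ge2d$. Give the tasks distinct numbers in $\{0,\dots,G-1\}$, so that the parity of each number is the active copy. The core tasks receive the numbers 0 and 1. Let $P_\tau$ be the pattern of task $\tau$. The coefficients $a_\ell$ sum to zero on every pattern.

For $i\in\{0,1\}$, let $\tau_i(y)$ be the number formed by the $\log G$ lowest digits $J_b$ of copy $i$. Let $W_i(y)$ be the set of auxiliary variables outside copy $i$ that are equal to 1.

**Definition 1** *The set $Z$ consists of the 0-1 points $(x,y)$ that satisfy*
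$$ay=\alpha_0+\eta x\tag{9}$$
*and for which there is $i\in\{0,1\}$ such that $\tau=\tau_i(y)$ has parity $i$ and one of the following holds:*

*(a) $W_i(y)=\emptyset$, and $T=0$ in copy $i$;*

*(b) $\tau$ is the number of a task, $W_i(y)=P_\tau$, and $T'=0$ in copy $i$.*

In both cases, the variables outside copy $i$ contribute zero to (9). So copy $i$ satisfies (7), which forces $\tau=|x|\bmod G$ and $i=|x|\bmod2$. The fibre $Z_x$ therefore consists of exactly the following points:

- $y^0(x)$, which is $u^0(x)$ on copy $i$ and zero elsewhere;
- if $\tau$ is the number of a task, $y^1(x)$, which is $u^1(x)$ on copy $i$, one on $P_\tau$, and zero elsewhere.

**Lemma 4** *The polytope $\mathrm{conv}(Z)$ is affinely isomorphic to a section of a knapsack polyhedron with $m+d+O(\log d)$ items.*

**Proof:** Number the auxiliary variables from 1 to $d$. The *signature* of a set $W$ of variables is the vector of power sums $\sum_{\ell\in W}\ell^r$, $0\le r\le C$. By Newton's identities, a set with at most $C$ elements shares its signature with no other set.

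The following $O(1)$ quantities are linear forms in $y$, with integer values between 0 and $d^{O(1)}$:

- for each $i$, the number $\tau_i(y)$ and the sums $\sum_bT_b$ and $\sum_bT_b'$ in copy $i$;
- for each $i$, the signature of the set of non-selectors in $W_i(y)$;
- the number of selectors equal to 1;
- the sums, over the selectors $s_\ell$ equal to 1, of the signature of $R(\ell)$, of the task number of $s_\ell$, and of the task number of $\ell$.

A core pattern has no selector, and every other pattern has exactly one. When $s_\ell$ is the only selector equal to 1, the last group of forms gives the signature of $R(\ell)$ and the numbers of the two tasks whose patterns contain $s_\ell$. Hence the condition on $y$ in Definition 1 is a Boolean combination of two parity tests and $O(1)$ equalities between these forms and constants. A circuit with $O(\log d)$ gates checks it.

Every $x_i$ occurs in (9), and every auxiliary variable occurs in one of the forms. Theorem 3 applies. □

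### 4.3 A family of facets

Fix a permutation $\sigma$ with chain $x^0,\dots,x^m$, and put $v^j=v(x^j)$. Let $\mu=\lfloor m/G\rfloor$, so that $\mu\ge m/(8d)$. The *levels* of task $\tau$ are the first $\mu$ positive integers congruent to $\tau$ modulo $G$.

For $\gamma\in\mathbb R^d$, write $\gamma(\ell)$ for a coordinate and $\gamma(W)=\sum_{\ell\in W}\gamma(\ell)$. Define $t^i\in\mathbb R^k$ by $t^i_b=\gamma(T_b)-\gamma(T_b')$, using the variables of copy $i$. Let $j$ be a level of a task $\tau$ with active copy $i$. The two points of $Z_{x^j}$ have the same value under $\gamma$ exactly when
$$\gamma(P_\tau)+t^iv^j=0.\tag{10}$$

**Definition 2** *A set $L$ of $k$ levels of a core task is good for $\sigma$ if:*

*(a) the matrix with rows $v^j$, $j\in L$, is nonsingular;*

*(b) for the solution $t$ of $tv^j=-1$ $(j\in L)$, the numbers $tv^j$ with $j\in\{1,\dots,m\}\setminus L$ are pairwise distinct and different from $-1$.*

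*A schedule consists of a permutation $\sigma$, good sets $L_0$ and $L_1$ for the two core tasks, and one level of each non-core task.*

A schedule thus selects $d-2$ levels.

**Lemma 5** *For each schedule, the $d-2$ equations (10) at the selected levels, together with*
$$\gamma(p_{1,0})=0,\qquad\gamma(p_{2,0})=1,\tag{11}$$
*have a unique solution $\gamma$. The pair $(\sigma,\gamma)$ determines the schedule.*

**Proof:** The core equations read $t^iv^j=-1$ for $j\in L_i$, and so determine $t^0$ and $t^1$. The other equations then prescribe $\gamma(s_\ell)$ and $\gamma(R(\ell))$ for every ordinary variable $\ell$. Starting from (11), these values determine the coefficients of the rulers in increasing order of $b$, and then those of the ordinary machine variables. Finally, $\gamma(T_b)=\gamma(T_b')+t^i_b$ in copy $i$. Each equation is used exactly once, so the solution exists and is unique.

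Conversely, $\gamma$ determines $t^i$, and $L_i=\{j\in\{1,\dots,m\}\mid t^iv^j=-1\}$. By Definition 2(b), only one level of each non-core task satisfies (10). □

For the vector $\gamma$ of a schedule, put $\lambda_\rho=2^{-B}\gamma(p_{\rho,B})$ for $\rho=1,2$. The schedule is *regular* if
$$|\lambda_2|\ge\frac1{4\cdot k!}.$$

**Lemma 6** *Every regular schedule gives a facet of $\mathrm{conv}(Z)$. Different regular schedules give different facets.*

**Proof:** Put $D=2k\cdot k!$. By Cramer's rule, $|t^i_b|\le k!$, and so $|t^iv^j|\le D/2$. Equations (10) give
$$|\gamma(s_\ell)|\le D/2,\qquad|\gamma(R(\ell))|\le D\tag{12}$$
for all ordinary $\ell$. By the definition of the sets $R(\ell)$,
$$\gamma(p_{\rho,b+1})=2\gamma(p_{\rho,b})+\gamma(R(p_{\rho,b+1}))-\gamma(R(q_{\rho,b}))-\gamma(R(q'_{\rho,b})).\tag{13}$$
Downward induction from $b=B$ gives $|\gamma(p_{\rho,b})-2^b\lambda_\rho|\le3D$ for all $b$.

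We deduce that every auxiliary variable satisfies
$$\gamma(\ell)=\lambda_1a_\ell+\lambda_2\omega_\ell+O(D).\tag{14}$$
For the rulers $p_{\rho,b}$, this has just been shown. For selectors, it follows from (12). For the other rulers, and then for the ordinary machine variables, it follows from (12) because the pairs in $R(\ell)$ sum to zero and $|R(\ell)|\le C$. For $T_b$, it follows from the estimate for $T_b'$ and from $|t^i_b|\le k!$.

Let $\varepsilon\in\{-1,1\}$ be the sign of $\lambda_2$, and define $\varphi$ using the vector $\varepsilon\gamma$. By (8), every $y\in Z_x$ satisfies $\omega y+M|x|^2\in\{0,1\}$, where the value 1 comes from the core pattern. With (9) and (14), this gives
$$\varphi(x)=\varepsilon\lambda_1(\alpha_0+\eta x)-|\lambda_2|\,M|x|^2+O(|\lambda_2|+dD).$$
The left side of (2) is therefore at least $|\lambda_2|(2M-O(1))-O(dD)$. This is positive for large $k$, because
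$$M\ge k^{2k}\ge4^k(k!)^2,\qquad|\lambda_2|\ge\frac1{4\cdot k!},\qquad dD\le k^{O(1)}\,k!.$$
Thus $\varphi$ is strictly submodular.

The set $Z$ lies in the hyperplane (9), which has dimension $m+d-1$. At a selected level, the fibre has two points of equal value, so both are minimizers. By Lemma 5, the $d-2$ differences $y^1(x^j)-y^0(x^j)$ at the selected levels are linearly independent. Inequality (3) is strict when $x$ is outside the chain. By Lemma 3, it defines a facet, and (9) is the affine hull of $Z$.

Suppose that two regular schedules give the same facet. By Lemma 3(i), they have the same permutation. Moreover, one inequality is a positive multiple of the other plus a multiple of (9). The latter multiple is zero, since $p_{1,0}$ has coefficient 1 in (9) and coefficient 0 in both inequalities. The two vectors $\gamma$ are thus proportional, and they are equal by (11). By Lemma 5, the schedules coincide. □

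### 4.4 Counting the schedules

The next lemma uses the nonsingularity of random matrices to separate the solutions of many linear systems. The same idea is used to count threshold functions; see Kahn, Komlós and Szemerédi (1995).

**Lemma 7** *For some choice of $h$, the number of regular schedules is at least*
$$\frac12\,m!\,\binom\mu k^2(\mu-1)^{d-2k-2}.$$

**Proof:** Choose $h_1,\dots,h_m$ independently and uniformly. For a fixed $\sigma$, the partial sums $h_{\sigma(1)}+\dots+h_{\sigma(j)}$ are independent and uniform modulo $2^k$. So $v^1,\dots,v^m$ are independent and uniform in $\{0,1\}^k$.

Fix a set $L$ of $k$ levels of a core task. If $L$ is not good, then one of the following matrices is singular:

1. the $k\times k$ matrix with rows $v^r$, $r\in L$;
2. for some $j\notin L$, the matrix with rows $(1,v^r)$, $r\in L\cup\{j\}$;
3. for some distinct $j,j'\notin L$, the matrix with rows $(1,v^r)$, $r\in L$, and last row $(0,v^j-v^{j'})$.

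Indeed, if (a) of Definition 2 holds and (b) fails, then $(1,t)$ is in the kernel of a matrix of the second or third type.

Proposition 2 applies directly to the first type. For the other two, replace each column after the first by twice that column minus the first. Then multiply each row that starts with 1 by an independent random sign. These operations preserve singularity, and make those rows independent uniform sign vectors. Proposition 2 now applies to the second type.

For the third type, halve the last row. Its last $k$ entries are independent, and equal $-1,0,1$ with probabilities $1/4,1/2,1/4$. Replace its initial zero by one more independent entry with this law. The new entry is zero with probability $1/2$, so the original probability of singularity is at most twice the bound of Proposition 2.

Altogether, $L$ fails to be good with probability at most
$$O(m^2)\,(2^{-1/2}+o(1))^k\le n^{-2+o(1)}.$$
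By averaging, there is an $h$ for which at least half of the $m!\binom\mu k^2$ triples $(\sigma,L_0,L_1)$ have both sets good.

Fix such a triple. Fix also the levels of all non-core tasks except the task of $p_{2,1}$, and let $i$ be the active copy of that task. At its $\mu$ levels, the numbers $t^iv^j$ are distinct. By Cramer's rule they have a common denominator of absolute value at most $k!$, so any two differ by at least $1/k!$.

Changing this level therefore changes $\gamma(R(p_{2,1}))$ by at least $1/k!$ in absolute value, and leaves every other $\gamma(R(\ell))$ unchanged. By (13), $\lambda_2$ changes by half that amount. Hence at most one of the $\mu$ levels gives a schedule that is not regular. The bound follows. □

**Proof of Theorem 1:** Let $r=O(\log d)$ bound the number of additional items in Lemma 4. Both $d$ and $r$ can be taken to depend only on $k$. Put $m=n-d-r$, so that $m\ge n/2$ for large $n$, and choose $h$ as in Lemma 7.

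By Lemmas 6 and 7, and since $\binom\mu k\ge(\mu/k)^k$ and $\mu-1\ge\mu/k$,
$$f(\mathrm{conv}(Z))\ \ge\ \frac12\,m!\Big(\frac\mu k\Big)^{d-2}\ \ge\ \frac12\,m!\Big(\frac n{16kd}\Big)^{d-2}.$$
By Lemmas 4 and 1, some knapsack polyhedron with at most $n$ items has at least this many facets. Adding items of weight 1 keeps it as a face, so we may assume that there are exactly $n$ items. Since $n!\le m!\,n^{d+r}$,
$$\kappa_0(n)\ \ge\ \frac{n!}{2\,n^{r+2}\,(16kd)^d}.$$
Here $r=O(\log\log n)$ and $d=O(\log n\,(\log\log n)^2)$. The logarithm of the denominator is therefore $O(\log n\,(\log\log n)^3)$. The other inequalities were established in Section 2.2. □

## 5 Conclusion

The maximum number of facets of a knapsack polyhedron has been determined up to a factor $\exp(O(\log n\,(\log\log n)^3))$. To this precision, it is the same for robust knapsack polyhedra with any budget and for arbitrary 0-1 polytopes. There are at most $2^n$ extended robust cover inequalities, so in the worst case they account for a vanishing fraction of the facets. On suitable data with large deviations, the same is true of all the inequalities derived from single scenarios.

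The construction for Theorem 1 uses random weights, and an explicit choice would be of interest. We have not settled whether $g(n)$ or $\kappa_0(n)$ is at least $n!/n^{O(1)}$.

## References

[1] D. Avis and H.R. Tiwary, On the extension complexity of combinatorial polytopes, Math. Program., 153 (2015), pp. 95-115.

[2] E. Balas, Facets of the knapsack polytope, Math. Program., 8 (1975), pp. 146-164.

[3] I. Bárány and A. Pór, On 0-1 polytopes with many facets, Adv. Math., 161 (2001), pp. 209-228.

[4] D. Bertsimas and M. Sim, The price of robustness, Operations Research, 52 (2004), pp. 35-53.

[5] L.J. Billera and A. Sarangarajan, All 0-1 polytopes are traveling salesman polytopes, Combinatorica, 16 (1996), pp. 175-188.

[6] J. Bourgain, V.H. Vu and P.M. Wood, On the singularity probability of discrete random matrices, J. Funct. Anal., 258 (2010), pp. 559-603.

[7] G.H. Bradley, Transformation of integer programs to knapsack problems, Discrete Math., 1 (1971), pp. 29-45.

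[8] F. Castillo and L. Ferroni, preprint on the maximum number of facets of 0/1-polytopes (2026). Quoted from memory.

[9] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in Combinatorial Structures and Their Applications, Gordon and Breach (1970), pp. 69-87.

[10] T. Fleiner, V. Kaibel and G. Rote, Upper bounds on the maximal number of facets of 0/1-polytopes, European J. Combin., 21 (2000), pp. 121-130.

[11] D. Gatzouras, A. Giannopoulos and N. Markoulakis, Lower bound for the maximal number of facets of a 0/1 polytope, Discrete Comput. Geom., 34 (2005), pp. 331-349.

[12] C. Hojny, T. Gally, O. Habeck, H. Lüthen, F. Matter, M.E. Pfetsch and A. Schmitt, Knapsack polytopes: a survey, Ann. Oper. Res., 292 (2020), pp. 469-517.

[13] Y. Ishai, A. Sahai and D. Wagner, Private circuits: securing hardware against probing attacks, in CRYPTO 2003, Lecture Notes in Comput. Sci., 2729 (2003), pp. 463-481.

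[14] J. Kahn, J. Komlós and E. Szemerédi, On the probability that a random ±1-matrix is singular, J. Amer. Math. Soc., 8 (1995), pp. 223-240.

[15] S. Joung and S. Park, Robust mixed 0-1 programming and submodularity, INFORMS J. Optim., 3 (2021), pp. 183-199.

[16] O. Klopfenstein and D. Nace, A note on polyhedral aspects of a robust knapsack problem, Optimization Online (2007).

[17] S. Pokutta and M. Van Vyve, A note on the extension complexity of the knapsack polytope, Oper. Res. Lett., 41 (2013), pp. 347-350.

[18] A. Schönhage and V. Strassen, Schnelle Multiplikation großer Zahlen, Computing, 7 (1971), pp. 281-292.

[19] L.A. Wolsey, Faces for a linear inequality in 0-1 variables, Math. Program., 8 (1975), pp. 165-178.

[20] G.M. Ziegler, Lectures on 0/1-polytopes, in Polytopes: Combinatorics and Computation, Birkhäuser (2000), pp. 1-41.
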